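# The Cost of Certifying Shapley and Banzhaf Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy models give accurate estimates of Shapley and Banzhaf interactions, but their error is usually known only on games with exact ground truth. We ask how many evaluations of a bounded black-box game with $n$ players are needed to measure, within $\varepsilon$, the Euclidean error of a claimed vector of all interactions of order $k\ge2$. We introduce ProxyCert, which does this for every cardinal-probabilistic index with $\tilde O(\Gamma/\varepsilon^2)$ evaluations, where $\Gamma$ is an explicit moment of the index. For Banzhaf interactions, the cost is independent of $n$. For Shapley interactions, no dimension-free method exists. The cost is $\tilde\Theta(n^{k-1}/\varepsilon^2)$ for non-adaptive methods, and for all methods once $\varepsilon\le n^{-1/2}$. For pairwise Shapley interactions, we also settle the coarser accuracies, where adaptivity helps polynomially. The complexity is $\tilde\Theta(\min\{n/\varepsilon^2,\ (n/\varepsilon^2)^{2/3}+\varepsilon^{-4}\})$, and two rounds attain it.

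## 1 Introduction

Game-theoretic explanations describe a model through a value function $\nu:2^N\to\mathbb R$ on players $N=\{1,\dots,n\}$, such as features, tokens or training points. Interaction indices assign a joint effect to each group $S$ of $k$ players:
$$
\phi_S(\nu)=\sum_{T\subseteq N\setminus S}p^k_{|T|}(n)\,\Delta_S\nu(T),\qquad \Delta_S\nu(T)=\sum_{U\subseteq S}(-1)^{k-|U|}\nu(T\cup U).
$$
The weights $p^k_t(n)$ select the index. Since the sum is exponentially long, practitioners receive an estimate $a$ of the vector $\phi(\nu)=(\phi_S(\nu))_{|S|=k}$. This paper concerns the cost of finding out how wrong $a$ is.

### 1.1 Measuring the Error of Interaction Estimates

Leading estimators fit a proxy $\hat\nu$ and read off its values or interactions [3, 14, 16]. ProxySHAP, by Thies et al. [14], extracts them exactly from a tree ensemble, so its error is the interaction vector of the residual $\nu-\hat\nu$. That vector can be estimated by maximum sample reuse (MSR) [6]. For Shapley interactions, however, $m$ size-uniform coalitions give worst-case variance $\Theta(n^{k-1}/m)$ in *each* coordinate [14]. A reference run with Euclidean accuracy $\varepsilon$ therefore takes order $n^{2k-1}/\varepsilon^2$ evaluations.

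Benchmarks consequently rely on small or structured games. ExactLLM enumerates games with 12 or 16 players [9]. Thies et al. enumerate up to 25 players and mostly explain tree models beyond that, noting that this may favor tree proxies. For CLIP, they have no ground truth.

For first-order effects under one product distribution, checking is known to be cheaper than estimating. Building on Matulef et al. [11], Saunshi et al. [13] estimate the squared residual of the best linear fit within $\delta$ from $O(\delta^{-3})$ evaluations. Karchmer et al. [8] verify linear attributions with $O(\delta^{-2})$ evaluations and the help of a prover. In our normalization, $\delta=\varepsilon^2$. Shapley interactions mix product distributions of all biases, and this changes the answer.

### 1.2 Our Contributions

**(1) ProxyCert.** We measure the error of any claim, for any cardinal-probabilistic index, with $\tilde O(\Gamma/\varepsilon^2)$ non-adaptive evaluations (Theorem 3.2, Table 1). For Shapley interactions, the budget that MSR needs for one coordinate thus measures the error of all $\binom nk$ coordinates, up to logarithms.

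**(2) Matching Lower Bounds.** The factor $n^{k-1}$ is necessary for every non-adaptive method, and for every method once $\varepsilon\le n^{-1/2}$. At high accuracy, a slight truncation of $\Gamma$ gives a lower bound for general indices (Theorem 3.3).

**(3) The Complete Picture for Pairs.** Pairwise Shapley interactions have three accuracy regimes (Theorem 3.5). At coarse accuracy, about $n^{2/3}$ evaluations are necessary and sufficient, whereas non-adaptive methods need about $n$.

## 2 Background

**Cardinal-Probabilistic Interaction Indices.** Let
$$F(x)=\sum_{T\subseteq N}\nu(T)\prod_{i\in T}x_i\prod_{i\notin T}(1-x_i)$$
be the multilinear extension of $\nu$. Following Fujimoto et al. [5], an index of order $k$ is given by a probability measure $\mu$ on $[0,1]$:
$$
p_t^k(n)=\int p^t(1-p)^{n-k-t}\,d\mu(p),\qquad\text{equivalently}\qquad \phi^\mu_S(\nu)=\int\partial_SF(p\mathbf 1)\,d\mu(p).
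$$
We use the same formula for any nonzero finite measure, and define
$$
p_*=\max\{\min(p,1-p),\,1/n\},\qquad \Gamma(\mu)=\mu([0,1])\int p_*^{-k}\,d\mu(p).
$$

**Table 1.** Common indices. Their Möbius weights are the moments $\int p^{t-k}d\mu$.

| Index | $\mu$ | $\Gamma$ |
|---|---|---|
| Banzhaf; top order of Faithful Banzhaf | point mass at $1/2$ | $2^k$ |
| Top order of Faithful Shapley | Beta$(k,k)$ | $\Theta(\log n)$ |
| Shapley | uniform | $\Theta(n^{k-1})$ |
| Top order of Shapley–Taylor | Beta$(1,k)$ | $\Theta(n^{k-1})$ |
| Chaining | Beta$(k,1)$ | $\Theta(n^{k-1})$ |

**Certifiers.** Throughout, $k\ge2$ is fixed, $\|\nu\|_\infty\le1$ and $0<\varepsilon\le1$. The error of a claim $a\in\mathbb R^{\binom Nk}$ is the Euclidean distance $D=\|\phi^\mu(\nu)-a\|$.

An *$\varepsilon$-certifier* receives $a$, evaluates $\nu$ on coalitions of its choice, and returns $\hat D$. For every $\nu$ and $a$, it must satisfy $|\hat D-D|\le\varepsilon$ with probability at least $3/4$. It is *non-adaptive* if it chooses all coalitions before seeing any value. Taking a median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

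The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(n/\varepsilon)$. Constants may depend on $k$.

**Seeds.** Write $w_S=\prod_{i\in S}w_i$ and $a[w]=\sum_{|S|=k}a_Sw_S$. A coalition $b$ is *$s$-biased* if it contains each player independently with probability $s$. We then call $w=\mathbf 1_b-s\mathbf 1$ an *$s$-seed*. Its monomials are orthogonal, with $\mathbb Ew_S^2=(s(1-s))^{|S|}$. Hence
$$
\mathbb E\big(\phi^\mu(\nu)[w]-a[w]\big)^2=(s(1-s))^kD^2.\tag{1}
$$

## 3 Certification of Shapley and Banzhaf Interactions

By (1), it suffices to evaluate the polynomial $\phi^\mu(\nu)[w]$ at random seeds. We first show that this does not require knowing its coefficients. The proofs of the proposition and the three theorems are in Appendix A.

### 3.1 Probing All Interactions with One Evaluation

The value $\phi^\mu(\nu)[w]$ is the coefficient of $z^k$ in $\int F(p\mathbf 1+zw)\,d\mu(p)$. We extract it by interpolation in $z$. For a single product distribution, De, Mossel and Neeman [4] used this device to isolate the linear part of a function. Here, one seed must serve all biases $p$.

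**Proposition 3.1 (Probe).** *Let $0<s\le\frac12$, $0<\eta\le\frac18$ and let $d\ge k$ be an integer. Put*
$$B=4d^{2k}\eta^{-k}\int\max\{1,s/p_*\}^k\,d\mu(p).$$
*For every $w\in[-s,\infty)^n$, one evaluation of $\nu$, at a random coalition whose law does not depend on $\nu$, yields a variable $Z(w)$ with*
$$
\mathbb EZ(w)=\phi^\mu(\nu)[w]+\sum_{|S|>d}e_Sw_S,\qquad |Z(w)|\le B\prod_{i\in N}\max\{1,2\eta w_i\}.
$$
*The coefficients $e_S$ do not depend on $w$ and satisfy $\sum_{|S|=j}e_S^2\le B^2(2\eta^2/s)^j$.*

The density $s$ governs a trade-off. Dense seeds make $B$ large when $\mu$ has mass near $0$ or $1$, while sparse seeds shrink the signal in (1). Balancing the two produces $\Gamma$.

### 3.2 The ProxyCert Algorithm

With sparse seeds, the expectation in (1) may come from rare, large values. ProxyCert therefore probes many seeds lightly and a few seeds heavily, as in multilevel Monte Carlo [7].

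> **Algorithm 1: ProxyCert.** Input: $\nu$, $\mu$, a claim $a$, and $m=2^J\ge2$.
>
> 1. Set $s=\big(\mu([0,1])/\int p_*^{-k}d\mu\big)^{1/k}$, $\eta=\frac18$ and $d=\max\{k,J\}$.
> 2. Set $c=(s(1-s))^{-k/2}$ and $\theta_\ell=cB\sqrt{2^{1-\ell}\ln(2m^2)}$.
>
> **Phase 1: evaluate the game.**
>
> 3. For $\ell=1,\dots,J$, draw $m2^{-\ell}$ independent $s$-seeds and probe each $2^\ell$ times.
>
> **Phase 2: score the claim.**
>
> 4. For a seed $w$ and $j\ge1$, let $\bar Z_j$ be the mean of its first $2^j$ probes, and let $\bar Z_0=0$. Put $G_j=(c|\bar Z_j-a[w]|-\theta_j)_+^2$.
> 5. Let $\hat Q=\mathbb EG_0+\sum_{\ell=1}^J\big(\text{mean of }G_\ell-G_{\ell-1}\text{ over the seeds of level }\ell\big)$.
> 6. Return $\hat D=\sqrt{\hat Q_+}$.

The number $\mathbb EG_0$ does not depend on $\nu$, so it costs no evaluations.

**Theorem 3.2 (Certification for every index).** *Let $x=2+\Gamma(\mu)/\varepsilon^2$. For a suitable $m$, ProxyCert is a non-adaptive $\varepsilon$-certifier that uses $O(x\log^{4k+3}x)$ evaluations.*

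Phase 1 does not use the claim. Its stored output can therefore stand in for ground truth in a benchmark: $O(\log R)$ repetitions score any $R$ claims produced independently of it. Scoring $a=0$ estimates $\|\phi^\mu(\nu)\|$, whose square is the denominator of the relative mean squared error.

**Computational Complexity.** To certify a proxy, apply the algorithm with $a=0$ to the residual, divided by a bound on its magnitude. Then $G_0=0$, and each probe takes $O(n)$ operations besides sampling its bias and interpolation node and evaluating the game and the proxy. No interaction is ever listed.

### 3.3 The Limits of Certification

For Shapley interactions, Theorem 3.2 has the same factor $n^{k-1}$ as the variance of MSR. That variance is a property of one estimator under one sampling scheme. The next bounds apply to all certifiers.

**Theorem 3.3 (Lower bounds).** *Fix $c_0>0$, let $n$ be large, and let $n^{-c_0}\le\varepsilon\le1/\log n$. The following hold already for $a=0$.*

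*(a) Every non-adaptive $\varepsilon$-certifier for Shapley interactions needs $\tilde\Omega(n^{k-1}/\varepsilon^2)$ evaluations.*

*(b) Every $\varepsilon$-certifier for Shapley interactions needs*
$$
\tilde\Omega\left(\frac{n^{k-1}}{\varepsilon^2\,(1+n\varepsilon^2)^{1/(k-1)}}+\Big(\frac{n^{k-1}}{\varepsilon^2}\Big)^{2/3}\right)
$$
*evaluations.*

*(c) Fix a probability measure $\mu$ with $\mu((0,1))>0$, and let $\Gamma^\circ$ be the integral of $p_*^{-k}$ over $\{p_*\ge\log^2n/n\}$. If $\varepsilon\le n^{-k}$, every $\varepsilon$-certifier for $\phi^\mu$ needs $\tilde\Omega(\Gamma^\circ/\varepsilon^2)$ evaluations.*

*The hidden constants may depend on $c_0$ and $\mu$.*

For every index in Table 1, and for every Beta measure, $\Gamma^\circ=\tilde\Theta(\Gamma)$.

The hard games hide one random tensor in coalitions of extreme size and another in coalitions of moderate size. The first can be read only entry by entry, and the second only through sums of many entries. A certifier must decide whether the two cancel. If an upper bound on the error is enough, this difficulty can be avoided.

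Let $\mathcal Q=\{\frac12,\frac14,\dots\}\cap[\frac1n,1]$. For $q\in\mathcal Q$, let $\mu_q$ be Lebesgue measure on $\{p:q/2<p_*\le q\}$. These measures sum to the Shapley measure, and $\mu_q$ has mass at most $2q$.

**Corollary 3.4 (One-sided certificates).** *The quantity $\sum_{q\in\mathcal Q}\|\phi^{\mu_q}(\nu)\|$ bounds the norm of the Shapley interactions from above. It can be estimated within $\varepsilon$ from $\tilde O(n^{k-2}/\varepsilon^2)$ non-adaptive evaluations.*

*Proof.* The bound is the triangle inequality. Since $\Gamma(\mu_q)\le2^{k+2}q^{2-k}$, it suffices to apply Theorem 3.2 to each $\mu_q$ with accuracy $\varepsilon/|\mathcal Q|$ and take medians. ∎

### 3.4 Pairwise Shapley Interactions in Two Rounds

For $k=2$, the bound of Theorem 3.3(b) is attained throughout its range.

**Theorem 3.5 (Complexity for pairs).** *Pairwise Shapley interactions have a two-round $\varepsilon$-certifier that uses $\tilde O((n/\varepsilon^2)^{2/3}+\varepsilon^{-4})$ evaluations. Consequently, in the range of Theorem 3.3, the optimal number of evaluations is, up to logarithmic factors,*
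$$
\begin{cases}
n^{2/3}\varepsilon^{-4/3}, & \varepsilon\ge n^{-1/4},\\
\varepsilon^{-4}, & n^{-1/2}\le\varepsilon\le n^{-1/4},\\
n\,\varepsilon^{-2}, & \varepsilon\le n^{-1/2}.
\end{cases}
$$

The exponent $2/3$ has a simple origin. The first round reads $m$ pairwise effects from small coalitions. The second round assembles those coalitions into large ones that agree with all $m$ observed signs at once. This creates a signal of size $m/n$, which takes $(n/m)^2$ evaluations to detect. The two rounds balance at $m=n^{2/3}$.

## 4 Conclusion

The error of an interaction estimate can be measured without computing the interactions. The cost is independent of $n$ for Banzhaf interactions and polylogarithmic in $n$ for top-order Faithful Shapley interactions. For Shapley interactions it is polynomial in $n$, and we have determined it for all non-adaptive methods, for all methods at high accuracy, and for all methods on pairs.

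**Limitations and future work.** For adaptive methods with $k\ge3$ and $\varepsilon>n^{-1/2}$, our bounds differ by a factor $(n\varepsilon^2)^{1/(k-1)}$, and we leave this gap open. The guarantees are stated in terms of $\|\nu\|_\infty$. The logarithmic factors are large and not optimized, and we have not tested the algorithms empirically.

## Appendix A: Proofs

We write $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$. Two elementary facts are used repeatedly. First,
$$
\sum_{|S|=j}\partial_SF(p\mathbf 1)^2\le2\,(2/p_*)^j.\tag{2}
$$
If $\min(p,1-p)\ge1/n$, this follows from the $p$-biased Parseval identity [12, Chapter 8], which gives $\sum_S(p(1-p))^{|S|}\partial_SF(p\mathbf 1)^2\le1$. Otherwise $p_*=1/n$, and the sum is at most $4^j\binom nj\le2(2n)^j$.

Second, for $x\ge0$ and $\delta>0$,
$$
|Q-x^2|\le\tfrac\delta2(x+\delta)\quad\Longrightarrow\quad|\sqrt{Q_+}-x|\le\delta.\tag{3}
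$$
Indeed, if the conclusion fails, then $|Q-x^2|\ge|Q_+-x^2|>\delta\max\{x,\delta\}$.

### A.1 Proof of Proposition 3.1

**Step 1: Interpolation.** For $0\le i\le d$, let $z_i=(1-\cos(i\pi/d))/2$. Let $\lambda_i$ be the coefficient of $z^k$ in the $i$-th Lagrange polynomial of these nodes. Then $\sum_i\lambda_iz_i^j=\mathbf 1[j=k]$ for $0\le j\le d$.

The nodes are nonnegative and increasing, so $(-1)^{k+i}\lambda_i\ge0$. The Chebyshev polynomial satisfies $T_d(1-2z_i)=(-1)^i$ and $T_d^{(k)}(1)\le d^{2k}$. Therefore
$$
\Lambda:=\sum_i|\lambda_i|=\frac{2^kT_d^{(k)}(1)}{k!}\le2d^{2k}.
$$

**Step 2: Sampling.** Let $\tau(p)=\eta\min\{1,p_*/s\}$ for $p\le\frac12$, and the negative of this for $p>\frac12$. Then $\Lambda\int|\tau|^{-k}d\mu\le B/2$.

Draw $p$ proportionally to $|\tau|^{-k}d\mu$ and $i$ proportionally to $|\lambda_i|$, and put $y=p\mathbf 1+z_i\tau w$. Include each player $j$ in $T$ independently with probability $|y_j|/(|y_j|+|1-y_j|)$. Return
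$$
Z=\pm\,\nu(T)\cdot\Lambda\int|\tau|^{-k}d\mu\cdot\prod_j(|y_j|+|1-y_j|),
$$
where the sign is that of $\tau^k\lambda_i\prod_{j\in T}y_j\prod_{j\notin T}(1-y_j)$. By construction,
$$
\mathbb EZ=\int\tau^{-k}\sum_i\lambda_iF(p\mathbf 1+z_i\tau w)\,d\mu(p).\tag{4}
$$

Suppose $p\le\frac12$, the other case being symmetric. Then $-\eta/n\le p-\eta p_*\le y_j\le\frac12+\eta(w_j)_+$. Hence
$$|y_j|+|1-y_j|\le(1+2\eta/n)\max\{1,2\eta w_j\}.$$
Since $(1+2\eta/n)^n<2$, the bound on $|Z|$ follows.

**Step 3: The remainder.** Insert the expansion $F(p\mathbf 1+tw)=\sum_St^{|S|}\partial_SF(p\mathbf 1)w_S$ into (4). By Step 1, the terms of degree at most $d$ sum to $\phi^\mu(\nu)[w]$. For $|S|=j>d$,
$$
e_S=\Big(\sum_i\lambda_iz_i^j\Big)\int\tau^{j-k}\,\partial_SF(p\mathbf 1)\,d\mu(p).
$$
Minkowski's inequality, (2) and $\tau^2/p_*\le\eta^2/s$ give $(\sum_{|S|=j}e_S^2)^{1/2}\le B(2\eta^2/s)^{j/2}$. ∎

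### A.2 Proof of Theorem 3.2

**Step 1: Parameters.** Since $p_*\le\frac12$, we have $s\le\frac12$. The choice of $s$ gives
$$\int\max\{1,s/p_*\}^kd\mu\le2\mu([0,1]),\qquad \mu([0,1])\,s^{-k/2}=\sqrt\Gamma.$$
Hence $K:=cB=O(d^{2k}\sqrt\Gamma)$, and $|cZ|\le K$ at every seed.

Let $W=c(\mathbb E[Z\mid w]-a[w])$. By (1), Proposition 3.1 and orthogonality of the monomials,
$$\big|\,\|W\|_2-D\,\big|\le K2^{-d}\le K/m.$$

**Step 2: One level.** Put $\xi=|c(\bar Z_\ell-a[w])-W|$, so that $\xi\le2K$. Given $w$, we have $\mathbb E\xi^2\le K^22^{-\ell}\le\theta_\ell^2$. Hoeffding's inequality gives $\mathbb P(\xi>\theta_\ell)\le m^{-2}$. Both statements also hold for $\ell=0$, where $\xi\le K\le\theta_0$.

The definition of $G_\ell$ gives $|\sqrt{G_\ell}-|W||\le\xi+\theta_\ell$ and $\sqrt{G_\ell}\le|W|+(\xi-\theta_\ell)_+$. Thus
$$
|G_\ell-W^2|\le2(\xi+\theta_\ell)|W|+4K^2\,\mathbf 1[\xi>\theta_\ell].
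$$
Write $\theta=\theta_J$, and note that $K^2/m\le\theta^2\le\theta\theta_\ell$. It follows that
$$
\|G_\ell-W^2\|_2\le4\theta_\ell(\|W\|_2+\theta).
$$

**Step 3: All levels.** The sum telescopes in expectation, so $\mathbb E\hat Q=\mathbb EG_J$. This is within $4\theta(\|W\|_2+\theta)$ of $\|W\|_2^2$.

Since $\theta_\ell^22^\ell/m=\theta^2$, each level contributes variance at most $100\,\theta^2(\|W\|_2+\theta)^2$. The levels are independent, so
$$
\big\|\hat Q-\|W\|_2^2\big\|_2\le11\sqrt J\,\theta\,(\|W\|_2+\theta).
$$
By Markov's inequality and (3), with probability at least $3/4$,
$$|\hat D-D|\le44\sqrt J\,\theta+K/m=O\big(J^{2k+1}\sqrt{\Gamma/m}\big).$$
Some $m=O(x\log^{4k+2}x)$ makes this at most $\varepsilon$. The algorithm uses $mJ$ evaluations. ∎

### A.3 Proof of Theorem 3.3

We construct two families of Gaussian games, each of which moves from zero interactions to large ones. We then bound the score function of an arbitrary algorithm along each family.

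Let $L=\lceil2\ln(400(4n)^k/\varepsilon^2)\rceil=\Theta(\log n)$. Integers $1\le H\le h\le n/(8L)$ are chosen in Step 6.

**Step 1: Games with prescribed interactions.** Form $k$ groups of $h$ pairs of players, all disjoint. At least $7n/8$ players remain unpaired. A coalition *splits* a pair if it contains exactly one of its members.

An index $I\in[h]^k$ selects one pair $(f_j,g_j)$ from each group. Put
$$
v_I(T)=\prod_{j=1}^k\big(\mathbf 1[f_j\in T]-\mathbf 1[g_j\in T]\big).
$$
Let $\mathcal R_H$ consist of the coalitions with $L\le|T|\le n-L$ that split at most $H$ pairs in each group. For $T\in\mathcal R_H$, the vector $v(T)$ has at most $H^k$ nonzero entries.

The game $v_I\mathbf 1_{\mathcal R_H}$ equals $v_I\psi_I$, where $\psi_I$ depends only on the players outside the selected pairs. It indicates membership in $\mathcal R_H$ when those pairs are split. The multilinear extension is therefore $\prod_j(x_{f_j}-x_{g_j})\,\Psi_I(x)$, where $\Psi_I$ extends $\psi_I$.

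Its order-$k$ interactions vanish except on the $2^k$ sets that meet every selected pair. There they equal $\pm\omega_H$, where $\omega_H=\int\Psi_I(p\mathbf 1)\,d\mu$. The number $\omega_H$ does not depend on $I$, and the signs do not depend on $H$.

Write $\mu\langle x\rangle=\mu\{p:8L/n\le p_*\le x\}$. We claim that
$$
\omega_1\ge\tfrac12\,16^{-k}\mu\langle1/h\rangle,\qquad\omega_H\ge2^{-k-1}\mu\langle H/(4h)\rangle,\qquad\omega_h\ge\tfrac12\mu\langle1/2\rangle.\tag{5}
$$
If $p_*\ge8L/n$, Chebyshev's inequality shows that, with probability at least $\frac12$, at least $L$ unpaired players lie in $T$ and at least $L$ lie outside it. Independently, the number of other split pairs in each group is $\mathrm{Bin}(h-1,2p(1-p))$. This number is zero with probability at least $1/16$ when $p_*\le1/h$. By Markov's inequality, it is below $H$ with probability at least $\frac12$ when $p_*\le H/(4h)$. This proves (5).

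**Step 2: Two families.** Set
$$
\sigma^2=\frac1{2L},\qquad\gamma^2=\frac{\min\{\omega_1^2,\ \omega_H^2/H^k\}}{12L},\qquad t_1=\frac{(400\varepsilon)^2}{h^k}.
$$
We assume $t_1\le\gamma^2$ and verify this in Step 6. For $0\le t\le t_1$, let the pairs $(X_I,X_I')$ be independent centered Gaussian vectors with covariance
$$
\text{(I)}\ \begin{pmatrix}t_1&t-t_1\\t-t_1&t_1\end{pmatrix}\qquad\text{or}\qquad\text{(II)}\ \begin{pmatrix}\gamma^2+t&-\gamma^2\\-\gamma^2&\gamma^2\end{pmatrix}.
$$
With independent standard Gaussians $N_T$, define
$$
\tilde\nu(T)=\frac{\mathbf 1_{\mathcal R_1}(T)}{\omega_1}\langle X,v(T)\rangle+\frac{\mathbf 1_{\mathcal R_H}(T)}{\omega_H}\langle X',v(T)\rangle+\sigma N_T\mathbf 1_{\mathcal R_h}(T).
$$
Let $\nu$ be $\tilde\nu$ clipped to $[-1,1]$.

By Step 1, the first two terms together have interactions of norm $2^{k/2}\|X+X'\|$. This is zero at $t=0$. At $t=t_1$ it exceeds $4\varepsilon$ with probability at least $0.98$, because $\mathbb P(\chi_r^2\le10^{-4}r)\le(10^{-4}e)^{1/2}$ for all $r\ge1$.

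Noise and clipping change little. As a linear form in the game, $\phi_S^\mu$ has coefficients of total modulus $2^k$. On $\mathcal R_h$, each has modulus at most $\binom{n-k}{|T\setminus S|}^{-1}\le2^{k-L}$. The noise therefore contributes mean square at most $4^k2^{-L}$ to $\phi_S^\mu$.

Each $\tilde\nu(T)$ has variance at most $1/L$, so $\mathbb E(|\tilde\nu(T)|-1)_+^2\le e^{-L/2}$. By Minkowski's inequality, clipping contributes mean square at most $4^ke^{-L/2}$. The total perturbation thus has expected squared norm at most $4(4n)^ke^{-L/2}\le\varepsilon^2/100$.

Hence $D\le\varepsilon$ with probability at least $0.99$ at $t=0$, and $D>3\varepsilon$ with probability at least $0.97$ at $t=t_1$. For any certifier, the probability of $\hat D>2\varepsilon$ differs by at least $0.46$ between the two.

**Step 3: The score.** Fix the certifier's randomness so that this gap persists, and reveal the unclipped values to it. We may assume that it evaluates exactly $m$ distinct coalitions of $\mathcal R_h$. Its answers, divided by $\sigma$, are
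$$y=AX+A'X'+\text{standard Gaussian noise}.$$
Each row of $A$ has at most one nonzero entry, of modulus $\alpha=1/(\sigma\omega_1)$. All entries of $A'$ have modulus at most $\beta=1/(\sigma\omega_H)$. Row $j$ of both matrices is determined by $y_1,\dots,y_{j-1}$.

The density of $y$ is the centered Gaussian density with the covariance $\Sigma\succeq\mathrm{Id}$ of the realized coalitions. Its logarithmic derivative in $t$ is
$$
\mathcal S=\tfrac12\big(y^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}y-\operatorname{tr}\Sigma^{-1}\dot\Sigma\big).
$$
The total variation distance between $t=0$ and $t=t_1$ is at most $\frac12\int_0^{t_1}\mathbb E|\mathcal S|\,dt$. So in each family there is a $t$ with
$$
\mathbb E|\mathcal S|\ge0.9/t_1.\tag{6}
$$

Fix this $t$ and take the lower-triangular Cholesky factorization $\Sigma=CC^\top$. The coordinates of $z=C^{-1}y$ are the standardized innovations, so $z_j$ is standard Gaussian given the earlier answers. The $j$-th row $u_j$ of $C^{-1}A$ is determined by those answers. Define
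$$
U_j=\sum_{i\le j}z_iu_i,\qquad M_j=\sum_{i\le j}u_iu_i^\top,\qquad V_j=A_{\le j}^\top A_{\le j}.
$$
Then $U_m=A^\top\Sigma^{-1}y$ and $M_j=A_{\le j}^\top\Sigma_{\le j}^{-1}A_{\le j}\preceq V_j$. The matrix $V_j$ is diagonal with trace at most $j\alpha^2$. Define $U_j'$ and $M_j'$ in the same way from $A'$.

For every real $\lambda$, the process $\exp(\lambda(U_j)_I-\lambda^2(M_j)_{II}/2)$ is a martingale. A union bound over $I$ therefore gives, for any constant $\kappa$,
$$
\max_I(M_m)_{II}\le\kappa\ \text{ always}\quad\Longrightarrow\quad\mathbb E\|U_j\|_\infty^2\le2\kappa\,(1+\ln(2h^k))\le\kappa L.\tag{7}
$$
The same holds for the primed quantities.

**Step 4: Family I.** Here $\dot\Sigma=AA'^\top+A'A^\top$, and the entries of $AA'^\top$ have modulus at most $\alpha\beta$.

If the certifier is non-adaptive, $\mathcal S$ is a centered Gaussian quadratic form. Then $\mathbb E\mathcal S^2\le\frac12\|\dot\Sigma\|_F^2\le2m^2\alpha^2\beta^2$, and (6) gives
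$$
m=\Omega\big(1/(t_1\alpha\beta)\big).\tag{8}
$$

In general, $\mathcal S=\langle U_m,U_m'\rangle-\operatorname{tr}(\Sigma^{-1}AA'^\top)$. The trace has modulus at most $\|\Sigma^{-1}\|_F\|AA'^\top\|_F\le\alpha\beta m^{3/2}$. Moreover,
$$\|U_m\|_1\le\alpha\|\Sigma^{-1}y\|_1\le\alpha\sqrt m\,\|z\|,$$
and (7) gives $\mathbb E\|U_m'\|_\infty^2\le m\beta^2L$. Thus $\mathbb E|\mathcal S|\le2\alpha\beta m^{3/2}\sqrt L$, and
$$
m=\tilde\Omega\big((t_1\alpha\beta)^{-2/3}\big).\tag{9}
$$

**Step 5: Family II.** Here $\Sigma=\mathrm{Id}+\gamma^2(A-A')(A-A')^\top+tAA^\top$. The operator norms of $C^{-1}(A-A')$ and $C^{-1}$ are at most $1/\gamma$ and $1$, respectively. Hence
$$(M_m)_{II}\le\kappa:=(1/\gamma+\beta\sqrt m)^2.$$

The score is $\frac12(\|U_m\|^2-\operatorname{tr}M_m)$. It is the sum of the martingale increments $\langle U_{j-1},u_j\rangle z_j+\frac12\|u_j\|^2(z_j^2-1)$. Therefore
$$
\mathbb E\mathcal S^2\le\sum_j\mathbb E\big(\langle U_{j-1},u_j\rangle^2+\|u_j\|^4\big).
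$$

An adaptive algorithm may align $u_j$ with $U_{j-1}$. We limit the total gain from this with the potential $\Phi_j=U_j^\top(V_j-M_j)U_j\ge0$. Given the first $j-1$ answers, its expected increment is
$$
U_{j-1}^\top(V_j-V_{j-1})U_{j-1}-\langle U_{j-1},u_j\rangle^2+u_j^\top V_ju_j-u_j^\top M_ju_j.
$$
The first term is at most $\alpha^2\|U_{j-1}\|_\infty^2$. Also $V_j\preceq V_m$ and $u_j^\top M_ju_j\ge\|u_j\|^4$. Summing over $j$ and using $\Phi_0=0\le\Phi_m$ together with (7), we obtain
$$
\mathbb E\mathcal S^2\le m\alpha^2\kappa L+\mathbb E\operatorname{tr}(V_mM_m)\le m\alpha^2\kappa(L+1).
$$
By (6),
$$
m=\tilde\Omega\Big(\min\Big\{\frac1{t_1\alpha\beta},\ \frac{\gamma^2}{t_1^2\alpha^2}\Big\}\Big).\tag{10}
$$

**Step 6: Choosing $h$ and $H$.** For the Shapley index, take $h=\lfloor n/(64L)\rfloor$. By (5), $\omega_H=\Omega(H/h)$ for every $H\le h$. Thus
$$\alpha=\tilde O(h),\qquad\beta=\tilde O(h/H),\qquad\gamma^2=\Omega\big(H^{2-k}/(h^2L)\big).$$
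Since $\varepsilon^2L\to0$, the assumption $t_1\le\gamma^2$ holds.

With $H=h$, (8) proves (a), and (9) gives the second term of (b). For general $H$, (10) reads
$$
m=\tilde\Omega\big(\min\{Hh^{k-2}/\varepsilon^2,\ H^{2-k}h^{2k-4}/\varepsilon^4\}\big).
$$
Take $H=\lfloor\min\{h,(h^{k-2}/\varepsilon^2)^{1/(k-1)}\}\rfloor$. The first entry is then the smaller one, and it gives the first term of (b).

For (c), let $H=h\ge2$ be a power of two that maximizes $h^k\mu\langle1/h\rangle$. The maximum is positive, which forces $h\le n/(8L)$. Put $G=\omega_1h^k$.

By (5) and comparison with $h=2$, we have $G=\Omega(1)$ and $\omega_h=\Omega(1)$. Splitting $\Gamma^\circ$ into dyadic ranges gives $G=\Omega(\Gamma^\circ/\log n)$. Also $h^k\gamma^2=\tilde\Omega(n^{-k})$, so $\varepsilon\le n^{-k}$ implies both $t_1\le\gamma^2$ and $\gamma^2=\tilde\Omega(\varepsilon^2)$. Now (10) gives
$$m=\tilde\Omega\big(\min\{G/\varepsilon^2,\ G^2\gamma^2/\varepsilon^4\}\big)=\tilde\Omega(\Gamma^\circ/\varepsilon^2).\qquad∎$$

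### A.4 Proof of Theorem 3.5

The second round probes in directions that depend on earlier answers, so their coordinates are not independent. The following lemma shows that the remainder of the probe stays small nevertheless.

**Lemma A.1.** *Let $b_1,\dots,b_M$ be independent random coalitions. Suppose that each contains every player with probability exactly $\rho$ and has density at most $2$ with respect to the $\rho$-biased law. Put $w^l=\mathbf 1_{b_l}-\rho\mathbf 1$, $w=\sum_lw^l$ and $s=M\rho$. Then every $R=\sum_{|S|=j}e_Sw_S$ satisfies*
$$\mathbb ER^2\le(8s)^j\sum_Se_S^2.$$

*Proof.* **Step 1: Moments.** Let $w'$ be the sum of any subfamily of the $w^l$. We show that
$$
\sum_{|V|=r}(\mathbb Ew'_V)^2\le(6s)^r.\tag{11}
$$
The case $r=0$ is trivial. Otherwise, expand
$$\mathbb Ew'_V=\sum_f\prod_l\mathbb Ew^l_{f^{-1}(l)},$$
where $f$ ranges over maps from $V$ to the subfamily. Maps with a fibre of size one contribute zero.

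Each density differs from $1$ by at most $1$. Bessel's inequality therefore gives $\sum_{|C|=t}(\mathbb Ew_C^l)^2\le\rho^t$ for $t\ge1$, and this is trivial for $t=0$. By Cauchy–Schwarz, the left side of (11) is at most $N_1N_2\rho^r$. Here $N_1$ counts the maps $[r]\to[M]$ with no fibre of size one, and $N_2$ counts their vectors of fibre sizes.

Such a map has an image of size at most $r/2$. If $r\le2M$, there are at most $(2eM/r)^{r/2}$ possible images, so
$$N_1N_2\le(2eM/r)^r(r/2)^r2^r\le(6M)^r.$$
If $r>2M$, then $N_1N_2\le M^r2^{r+M}\le(6M)^r$. This proves (11).

**Step 2: Orthogonal decomposition.** Let $\mathbb E_l$ average over $b_l$. Then $R=\sum_{I\subseteq[M]}R_I$ with orthogonal terms
$$R_I=\prod_{l\in I}(\mathrm{id}-\mathbb E_l)\prod_{l\notin I}\mathbb E_l\,R.$$
With $w'=\sum_{l\notin I}w^l$, we have
$$
\prod_{l\notin I}\mathbb E_l\,R=\sum_Ue_U^I\sum_{f:U\to I}\prod_{i\in U}w_i^{f(i)},\qquad e_U^I=\sum_{S\supseteq U}e_S\,\mathbb Ew'_{S\setminus U}.
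$$
By (11), $(e_U^I)^2\le(6s)^{j-|U|}\sum_{S\supseteq U}e_S^2$.

The orthogonal projection $\prod_{l\in I}(\mathrm{id}-\mathbb E_l)$ annihilates every term whose $f$ is not onto $I$. So $\mathbb ER_I^2$ is at most the second moment of the sum over surjective $f$. Passing to the $\rho$-biased law for the coalitions indexed by $I$ costs a factor at most $2^{|I|}$. Under that law, the monomials are orthogonal and have second moment at most $\rho^{|U|}$.

Each of the $M^{|U|}$ maps $U\to[M]$ is onto exactly one set $I$, and $|I|\le|U|$. Therefore
$$
\mathbb ER^2\le\sum_Se_S^2\sum_{U\subseteq S}(2s)^{|U|}(6s)^{j-|U|}=(8s)^j\sum_Se_S^2.\qquad∎
$$

*Proof of Theorem 3.5.* Let $k=2$ and $\phi^q=\phi^{\mu_q}(\nu)$. By (2), $\|\phi^q\|\le12$. We estimate each inner product in
$$
D^2=\sum_{\rho,q\in\mathcal Q}\langle\phi^\rho,\phi^q\rangle-2\sum_{q\in\mathcal Q}\langle a,\phi^q\rangle+\|a\|^2
$$
with $O(m)$ evaluations, where $m\ge2$.

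All probes use $\eta=1/(2\ln n+14)$ and $d=\lceil\log_2(nm)\rceil$. A probe for $\mu_q$ with $s\le q$ has $B\le Kq$, where $K=32d^4/\eta^2$.

**Step 1: One batch.** Fix $\rho\le q$ in $\mathcal Q$, and let $M=\min\{m,q/\rho\}$.

*Round one.* Do the following independently for $l=1,\dots,M$.

- Put each player independently into at most one of four cells $P_l^{\pm},Q_l^{\pm}$, each with probability $\rho/2$.
- Draw independent uniform signs $\zeta,\zeta'$. The coalition $b=P_l^\zeta\cup Q_l^{\zeta'}$ is $\rho$-biased.
- Probe $\mu_\rho$ with $s=\rho$ at the seed $x=\mathbf 1_b-\rho\mathbf 1$. Record $y_l=\zeta\zeta'Z/(K\rho)\in[-1,1]$.

*Round two.* Repeat the following $M$ times, independently given round one.

- Draw a uniform sign $\sigma$.
- Independently for each $l$, draw signs $(\zeta_l,\zeta_l')$ with probabilities $(1+\sigma y_l\zeta_l\zeta_l')/4$, and put $b_l=P_l^{\zeta_l}\cup Q_l^{\zeta_l'}$.
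- Probe $\mu_q$ with $s=M\rho$ at $w=\sum_l(\mathbf 1_{b_l}-\rho\mathbf 1)$. Record $\sigma Z$.

The batch outputs the mean of these $M$ records, multiplied by $8K/(M\rho)$.

**Step 2: The mean.** Let $u_l=\mathbf 1_{P_l^+}-\mathbf 1_{P_l^-}$ and $v_l=\mathbf 1_{Q_l^+}-\mathbf 1_{Q_l^-}$. Put
$$g_l=\sum_{i\ne j}\phi^q_{\{i,j\}}u_{l,i}v_{l,j}.$$
The products in this sum are orthogonal, so $\mathbb Eg_l^2=2\rho^2\|\phi^q\|^2$.

In round two, $w=\bar w+\frac12\sum_l(\zeta_lu_l+\zeta_l'v_l)$, where $\bar w$ depends only on the cells. Among monomials of degree at most two in the signs, only the products $\zeta_l\zeta_l'$ correlate with $\sigma$. Hence
$$
\mathbb E[\sigma Z\mid\text{round one}]=\frac14\sum_ly_lg_l+\mathcal E,\qquad\mathcal E=\mathbb E\Big[\sigma\sum_{|S|>d}e_Sw_S\ \Big|\ \text{round one}\Big].
$$

Conditional on $\sigma$ alone, the $b_l$ satisfy the hypotheses of Lemma A.1. Indeed, they are independent, each single sign is uniform given the cells, and each sign pair has at most twice its uniform probability. Therefore
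$$\|\mathcal E\|_2\le Kq\sum_{j>d}(4\eta)^j\le Kq\,2^{-d}.$$

In round one, the pairs $(\zeta u_{l,i},\zeta'v_{l,i})$ are independent across players given $b$, and both entries have conditional mean $x_i/(2(1-\rho))$. Thus $\mathbb E[\zeta\zeta'g_l\mid b]=\phi^q[x]/(2(1-\rho)^2)$. Orthogonality of the monomials in $x$ gives
$$
\mathbb E[y_lg_l]=\frac{\rho}{2K}\langle\phi^\rho,\phi^q\rangle.
$$
The batch output is therefore an unbiased estimate of $\langle\phi^\rho,\phi^q\rangle$ plus a term of $L^2$ norm at most $8K^2n2^{-d}\le8K^2/m$.

**Step 3: The variance.** Let $o_i$ be the number of cells that contain player $i$. The $o_i$ are independent binomial variables with mean at most $1$, and $w_i\le o_i$. Using $o_i^2\le e^{o_i}$ and $\mathbb Ee^{2o_i}\le e^7$, we get
$$
\mathbb E\max\{1,2\eta o_i\}^2\le1+\mathbb E\big[e^{o_i}\mathbf 1[o_i>\ln n+7]\big]\le1+1/n.
$$
So $\mathbb EZ^2\le eK^2q^2$ in round two. The terms $y_lg_l$ are independent, and the unbiased part of the batch output has variance at most
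$$
\frac{64K^2}{M^2\rho^2}\Big(\frac{eK^2q^2}M+\frac{M\rho^2\|\phi^q\|^2}8\Big)=O\Big(K^4\Big(\frac{q^2}{\rho^2M^3}+\frac1M\Big)\Big).
$$
Average $\lceil m/M\rceil$ independent batches. This uses at most $4m$ evaluations. Since $q/\rho\le n$, it estimates $\langle\phi^\rho,\phi^q\rangle$ with root mean squared error $O(K^2(nm^{-3/2}+m^{-1/2}))$.

**Step 4: Combining the estimates.** A probe for $\mu_q$ with $s=q$ at a $q$-seed $x$ gives the unbiased estimate $Z\,a[x]/(q(1-q))^2$ of $\langle a,\phi^q\rangle$. Its second moment is $O(K^2\|a\|^2)$, and $\|a\|\le D+12\log_2n$. We average $m$ such probes.

The resulting estimate $\hat Q$ of $D^2$ has root mean squared error
$$O\Big(K^2\log^2n\,\big(nm^{-3/2}+(1+D)m^{-1/2}\big)\Big).$$
Some $m=\tilde O((n/\varepsilon^2)^{2/3}+\varepsilon^{-4})$ makes this at most $\frac\varepsilon4(\varepsilon+D)$. By Markov's inequality and (3), returning $\sqrt{\hat Q_+}$ is an $\varepsilon$-certifier. All batches run in parallel, so two rounds suffice.

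Together with Theorem 3.2, this gives the upper bound $\tilde O(\min\{n/\varepsilon^2,\ (n/\varepsilon^2)^{2/3}+\varepsilon^{-4}\})$. For $k=2$, Theorem 3.3(b) gives $\tilde\Omega(\min\{n/\varepsilon^2,\varepsilon^{-4}\}+(n/\varepsilon^2)^{2/3})$, which matches it. ∎

## Appendix B: Additional Related Work

Measuring a Euclidean norm through random projections, as in (1), follows Alon, Matias and Szegedy [2]. Kong and Valiant [10] show that order $\sqrt n$ independent examples are necessary and sufficient to estimate the variance explained by a linear model with isotropic covariates. Family I in Appendix A.3 is modeled on the Forrelation problem [1], in which one must detect a correlation between a vector seen in two incoherent bases. Here a certifier can choose among exponentially many strongly correlated measurements, which is why we use a different analysis. Uribarri and Matakos [15] prove evaluation lower bounds for computing Shapley values and interactions exactly on games of bounded order, whereas our bounds concern approximating a single number on arbitrary bounded games.
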